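# The Limits of Fairness Accounting with Multiple Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Elzayn and Goldin link calibration within groups, balance across groups, and accuracy through an accounting identity, and use it to extend the fairness impossibility theorem to regression with monotone group disparities. We determine how far this approach reaches when the outcome is a vector. We give a family of accounting identities and prove it complete: either one of them restricts every fair score, or there is an exactly fair score none of whose values rules out any outcome. For two groups and smooth disparities without critical points, we find the exact boundary between these cases. It depends on the size of the disparity as well as its direction. For example, let the outcome be the $d$ repayments on a loan, and let the log-odds of group membership rise with slope $\beta>0$ in the loan's rate of return. Then fairness forces perfect prediction of that rate if and only if $\beta\ge d-1$. For binary labels with monotone disparities, impossibility holds with up to three labels and can fail with four. With $d$ continuous outcomes, it holds on an open set of populations if and only if there are more than $d$ groups.

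## 1 Introduction

Predictive algorithms often forecast several outcomes for the same person. A pretrial tool may score both failure to appear and rearrest, and a lender may forecast a stream of payments. The best-known limit on fair prediction concerns a single binary outcome: if base rates differ, only an oracle is both calibrated within groups and balanced across groups (Kleinberg et al., 2017).

Elzayn and Goldin (2026) derive this theorem from an accounting identity that also covers real-valued outcomes. They show that impossibility persists when group prevalence is monotone in the outcome and the score satisfies a Lipschitz condition. They also construct fair regressors that are not oracles. Those constructions still involve a form of perfect prediction, because the features reveal the group prevalence $P(G=1\mid Y)$ exactly. Error is confined to outcomes at which the groups are represented in the same proportions.

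We ask when fairness requires this kind of perfect prediction for an outcome in $\mathbb R^d$. We first extend the identity to a family indexed by vector fields, and show that the family misses no obstruction (Proposition 1). If no member is binding, there is an exactly fair, finite-valued score under which everyone can receive every value. We then determine when a binding identity exists:

- **Continuous outcomes.** For two groups and smooth prevalence without critical points, impossibility holds exactly when the level sets of prevalence are flat and an explicit quantity, the *twist*, is at most one (Proposition 2). Scaling a disparity up or down can cross this threshold without changing how prevalence orders the outcomes.
- **Binary labels.** If prevalence increases in each label, impossibility holds for up to three labels. With four or more it can fail, however large the disparity (Proposition 3).
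- **Multiple groups.** With $d$ continuous outcomes and at most $d$ groups, impossibility fails on an open dense set of populations. With more than $d$ groups, there is an open set on which unfairness is at least a constant times mean-squared error (Proposition 4).

### Related Work

The binary impossibility results are due to Kleinberg et al. (2017) and Chouldechova (2017). Approximate versions appear in the former, in Pleiss et al. (2017), and in Matsui Smola and Smola (2026). Closest to our work is Elzayn and Goldin (2026), whose criteria we adopt and whose identity is a special case of Lemma 1. They treat one outcome and two groups, and list multiple groups as future work. Liu et al. (2023) study demographic parity and equal opportunity for multi-label classifiers.

For the stronger criteria of sufficiency ($Y\perp G\mid Z$) and separation ($Z\perp G\mid Y$), the geometry of the outcome space plays no role. Together with a strictly positive joint distribution, they imply $G\perp Y$ (Barocas et al., 2023). Morgan and Pass (2019) treat approximate versions with many classes. Our constructions keep both sufficiency and strict positivity, and relax only separation, to balance.

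Several ideas in the proofs come from other fields. The duality behind Proposition 1 is akin to that between expansive motions and stresses (Connelly et al., 2003; Cavalletti and Westdickenberg, 2015). The use of quadrics in Lemma 2 echoes Bolker and Roth (1980). Functions with flat level sets, and vector fields with the sign property (3) below, are studied as pseudolinear functions and pseudoaffine maps (Rapcsák, 1991; Bianchi et al., 2003). The integrating factor in Proposition 2 resembles the classical one for concavifying a utility function (Kannai, 1977). Ratios of affine functions, used in Proposition 3, are the weighted utilities of Chew (1983). To our knowledge, the thresholds obtained here are new.

Section 2 gives definitions and Section 3 presents the identities. Sections 4, 5 and 6 treat continuous outcomes, binary labels, and multiple groups. Section 7 discusses limitations. All proofs are in Appendix A.

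## 2 Problem Setting and Definitions

### 2.1 Problem Setting

Each individual has a group $G\in\{0,\dots,k-1\}$, with $k\ge2$, and an outcome $Y\in\mathbb R^d$. A *population* is a joint law of $(Y,G)$. The prevalence of group $g$ is $\pi_g(y)=P(G=g\mid Y=y)$. Throughout, $Y$ is bounded and has nonsingular covariance, and $\pi_g\ge\varepsilon$ for some $\varepsilon>0$.

A *score* is a bounded random vector $Z\in\mathbb R^d$ jointly distributed with $(Y,G)$, and $\mathrm{MSE}(Z)=E|Y-Z|^2$. As in the classical impossibility theorem, we place no restriction on the features from which $Z$ is computed.

### 2.2 Fairness Metrics

Miscalibration within groups and imbalance across groups are the random vectors
$$\Delta_C=E[Y\mid Z,G]-Z,\qquad \Delta_B=E[Z\mid Y,G]-E[Z\mid Y].$$
Let $U(Z)=E|\Delta_B|+E|\Delta_C|$, and call $Z$ *fair* if $U(Z)=0$. For $d=1$ and $k=2$, this is global calibration together with Elzayn and Goldin's pointwise conditions $\delta_C(z)=\delta_B(y)=0$.

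The oracle $Z=Y$ is always fair. At the other extreme, call $Z$ *diffuse* if it takes finitely many values and there is $\eta>0$ such that
$$P(Z=z\mid Y,G)\ge\eta\quad\text{almost surely, for every value }z.$$
Observing a diffuse score, even together with the group, rules out no set of outcomes of positive probability. A diffuse fair score therefore shows that fairness does not force perfect prediction of *any* nonconstant function of $Y$.

## 3 A Complete Family of Accounting Identities

A *ledger* is a family of bounded Borel maps $f_g:S\to\mathbb R^d$, on a Borel set $S$ with $P(Y\in S)=1$, such that
$$\sum_g\pi_g(y)f_g(y)=0\quad\text{for all }y\in S.$$
Write $D_g(x,y)=(f_g(y)-f_g(x))\cdot(y-x)$.

**Lemma 1.** *Let $f$ be a ledger.*

*(a) Every score with values in $S$ satisfies*
$$E[D_G(Z,Y)]=-E[f_G(Y)\cdot\Delta_B]-E[f_G(Z)\cdot\Delta_C].\tag{1}$$

*(b) If $Z$ is any fair score and $Y^*$ is a conditionally independent copy of $Y$ given $(Z,G)$, then $E[D_G(Y^*,Y)]=0$.*

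To recover Elzayn and Goldin's identity, take $d=1$, $k=2$ and $f_g=\pi_1-g$. Under global calibration, the left side of (1) is their total unfairness budget and the right side is $\delta_B+\delta_C$.

The identity restricts fair scores when errors cannot cancel on its left side. Call a ledger *monotone* if each $f_g$ is a monotone map, that is, $D_g\ge0$ on $S\times S$. Call it *binding* if, in addition, $E[D_g(Y',Y)]>0$ for some $g$, where $Y'$ is an independent copy of $Y$.

**Proposition 1.** *For every population, exactly one of the following holds:*

*(i) there is a binding ledger;*

*(ii) there is a diffuse fair score.*

*In case (ii), the score can be chosen to satisfy $Y\perp G\mid Z$ and to have arbitrarily small MSE.*

Thus, whenever fairness forces a score to reveal something about the outcome with certainty, an accounting identity certifies an obstruction. Unless $G\perp Y$, the last sentence of the proposition cannot be strengthened to include separation, by the result of Barocas et al. quoted above.

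For two groups, let $L=\log(\pi_1/\pi_0)$. A ledger is determined by $u=f_0$, since $f_1=-e^{-L}u$. It is monotone exactly when, for all $x,y\in S$ and $v=y-x$,
$$u(x)\cdot v\;\le\;u(y)\cdot v\;\le\;e^{L(y)-L(x)}\,u(x)\cdot v.\tag{2}$$
This implies
$$\operatorname{sign}(u(x)\cdot v)=\operatorname{sign}(u(y)\cdot v)\quad\text{and}\quad (L(y)-L(x))\,u(x)\cdot v\ge0,\tag{3}$$
where the sign takes values in $\{-1,0,1\}$.

## 4 Prediction Tasks with Continuous Outcomes

### 4.1 The Exact Boundary

Let $k=2$, and let $Y$ have a positive density on a bounded open convex set $\Omega$, with $P(Y\in\Omega)=1$. Assume that $L$ is bounded and $C^2$ on $\Omega$, with $\nabla L\ne0$.

Call $L$ *flat* if each nonempty level set is the intersection of $\Omega$ with a hyperplane. Define
$$\kappa=\frac{\nabla L^{\top}(\nabla^2L)\nabla L}{|\nabla L|^4}.$$
The *twist* of a flat $L$ is
$$\tau(L)=\sup\{|\kappa(x)-\kappa(y)|:L(x)=L(y)\}.$$
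If $L$ is not flat, set $\tau(L)=\infty$.

**Proposition 2.**

*(a) If $\tau(L)\le1$, every fair score satisfies $L(Z)=L(Y)$ almost surely. If $\tau(L)<1$ and $\kappa$ and $\nabla L$ are bounded, there is $c>0$ such that every score with values in $\Omega$ satisfies*
$$U(Z)\ge c\,E[(L(Y)-L(Z))^2].$$

*(b) If $\tau(L)>1$, there are diffuse fair scores with $Y\perp G\mid Z$ and arbitrarily small MSE.*

Three consequences follow. First, the twist is zero when $d=1$, and more generally when $L$ depends on a single linear index. Monotone prevalence is then enough for impossibility.

Second, monotonicity is not enough with two outcomes. On the unit square, $L=y_1+y_2+\gamma y_1y_2$ increases in both coordinates for all $\gamma\ge0$. At $\gamma=0$, every fair score predicts $Y_1+Y_2$ perfectly. For every $\gamma>0$, the level sets are curved and diffuse fair scores exist.

Third, the size of the disparity matters, since $\tau(\beta L)=\tau(L)/\beta$ for $\beta>0$. The threshold comes from the two sides of (2). A monotone ledger must point along $\nabla L$, with one scale factor for each level set. The left inequality makes the logarithm of that factor grow at rate at least $\sup\kappa$ on the level set. The right inequality caps the rate at $1+\inf\kappa$.

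### 4.2 A Lending Example

A loan of one dollar yields repayments $y_1,\dots,y_d>0$ in periods $1,\dots,d$. Its internal rate of return $\rho(y)$ solves $\sum_i y_ie^{-i\rho}=1$. Fix $\rho_0<\rho_1$, and let $\Omega$ be the set of repayment streams with $\rho_0<\rho(y)<\rho_1$. This is the interior of a polytope.

**Corollary 1.** *Suppose $L=\beta_0+\beta\rho$ with $\beta>0$. If $\beta\ge d-1$, every fair score satisfies $\rho(Z)=\rho(Y)$ almost surely. If $\beta<d-1$, diffuse fair scores exist.*

For every $\beta>0$, prevalence increases in each repayment and orders borrowers in the same way. With one payment, any such disparity forces perfect prediction. With two payments, the return must be predicted perfectly only if the group odds grow at least in proportion to the gross return $e^\rho$. The threshold does not depend on the density of $Y$.

## 5 Application to Multi-Label Prediction

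Let $k=2$ and let $Y$ have full support on $\{0,1\}^d$, so that a calibrated score lists one probability per label.

**Proposition 3.**

*(a) Suppose $d\le3$ and $L$ is strictly increasing in each label. For every fair score, $L(Y)$ is almost surely a function of $(Z,G)$. If $L$ is also injective, the only fair score is the oracle.*

*(b) Suppose $d\ge4$, and let*
$$L_0(y)=5y_1+y_2+2y_3+3y_4+5y_1y_2+4y_3y_4+\tfrac12\sum_{j\ge5}y_j.$$
*If $L(x)<L(y)$ whenever $L_0(x)<L_0(y)$, then diffuse fair scores exist.*

Every $L$ in part (b) is strictly increasing in each label. The condition allows injective $L$ and arbitrarily large disparities. If the labels are independent in the overall population, each label also has unequal base rates across groups.

This is consistent with the binary theorem because balance compares people with the same *entire* outcome. People who agree on one label may differ systematically by group on the others.

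## 6 Multiple Groups

Fix a positive density for $Y$ on a bounded open convex set $\Omega$, and an integer $r\ge1$. Describe a population by its log-odds $L=(\log(\pi_g/\pi_0))_{g=1}^{k-1}$. Let $L$ range over the Banach space $C_b^r(\Omega;\mathbb R^{k-1})$ of maps with bounded continuous derivatives of orders $0,\dots,r$.

**Proposition 4.**

*(a) If $k\le d$, diffuse fair scores exist for all $L$ in an open dense set.*

*(b) If $k\ge d+1$, there is a nonempty open set of $L$ and a constant $c>0$ for which $U(Z)\ge c\,\mathrm{MSE}(Z)$ for every score with values in $\Omega$. In particular, only the oracle is fair.*

Two groups and one outcome is the smallest instance of part (b). Adding a second continuous outcome makes impossibility exceptional. Adding a third group then allows it to be stable under perturbation again.

## 7 Limitations

Our existence results allow arbitrary features, so they mark the limits of impossibility theorems stated in terms of the population alone. They do not show that a fair score can be learned from a given dataset, and we do not bound the number of score values or the constant $\eta$. We assume bounded outcomes and overlap between groups. The explicit criterion in Proposition 2 also requires smooth log-odds without critical points, although Proposition 1 does not. Finally, whether balance should condition on the whole outcome or on each coordinate separately is a normative choice that these results do not settle.

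## References

- Barocas, S., M. Hardt, and A. Narayanan (2023). *Fairness and Machine Learning*. MIT Press.
- Bianchi, M., N. Hadjisavvas, and S. Schaible (2003). On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone. *J. Convex Analysis* 10.
- Bolker, E., and B. Roth (1980). When is a bipartite graph a rigid framework? *Pacific J. Math.* 90.
- Cavalletti, F., and M. Westdickenberg (2015). The polar cone of the set of monotone maps. *Proc. AMS* 143. arXiv:1305.2692.
- Chew, S. H. (1983). A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. *Econometrica* 51.
- Chouldechova, A. (2017). Fair prediction with disparate impact. *Big Data* 5.
- Connelly, R., E. Demaine, and G. Rote (2003). Straightening polygonal arcs and convexifying polygonal cycles. *Discrete Comput. Geom.* 30.
- Elzayn, H., and J. Goldin (2026). An accounting identity for algorithmic fairness. arXiv:2601.20217.
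- Kannai, Y. (1977). Concavifiability and constructions of concave utility functions. *J. Math. Economics* 4.
- Kleinberg, J., S. Mullainathan, and M. Raghavan (2017). Inherent trade-offs in the fair determination of risk scores. *ITCS*.
- Liu, T., et al. (2023). SimFair: A unified framework for fairness-aware multi-label classification. arXiv:2302.09683.
- Matsui Smola, D., and A. Smola (2026). The Pokémon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221.
- Morgan, A., and R. Pass (2019). Paradoxes in fair computer-aided decision making. *AIES*. arXiv:1711.11066.
- Pleiss, G., M. Raghavan, F. Wu, J. Kleinberg, and K. Weinberger (2017). On fairness and calibration. *NeurIPS*.
- Rapcsák, T. (1991). On pseudolinear functions. *European J. Oper. Res.* 50.

## A Proofs

### Proof of Lemma 1

The ledger condition gives $E[f_G(Y)\cdot h(Y)]=0$ for every bounded $h$. Taking $h(Y)=Y-E[Z\mid Y]$ yields
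$$E[f_G(Y)\cdot(Y-Z)]=-E[f_G(Y)\cdot\Delta_B].$$
Conditioning on $(Z,G)$ gives $E[f_G(Z)\cdot(Y-Z)]=E[f_G(Z)\cdot\Delta_C]$. Subtracting proves (a).

For (b), symmetry, calibration and the display above give
$$E[D_G(Y^*,Y)]=2E[f_G(Y)\cdot(Y-Y^*)]=2E[f_G(Y)\cdot(Y-Z)]=0.\qquad\square$$

### Proof of Proposition 1

Suppose $Z$ is diffuse and fair and $f$ is a monotone ledger. Since $P(Z=z,G=g\mid Y)\ge\varepsilon\eta$, Lemma 1(b) gives
$$0=E[D_G(Y^*,Y)]\ge(\varepsilon\eta)^2E[D_g(Y',Y)]$$
for each $g$. So (i) and (ii) cannot both hold.

It remains to show that one of them holds. The statement is invariant under invertible affine maps $y\mapsto Ay+b$, with $f_g$ replaced by $A^{-\top}f_g$. We may therefore assume $EY=0$, $E[YY^\top]=I$ and $|Y|\le R$. Write $\hat y=(1,y)$. Function spaces refer to the law of $Y$, and functions inside expectations are evaluated at $Y$.

A *cell* is a nonzero $q\in L^\infty$ with $q\ge0$. It is *positive* if it is bounded away from zero. Its *mean* is $z_q=E[qY]/E[q]$, and its *signature* is the map $y\mapsto q(y)\hat z_q$. Since $E[q\hat z_q\hat Y^\top]=E[q]\hat z_q\hat z_q^\top$, every signature lies in
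$$V=\{M\in L^\infty(\mathbb R^{d+1}):E[M\hat Y^\top]\text{ is symmetric}\}.$$
This subspace is closed and has finite codimension. Let $K\subset V$ be the norm-closed convex cone generated by all signatures, and let $K^\circ$ be its interior in $V$.

**Lemma 2.** *(a) $w\hat y\in K$ whenever $0\le w\in L^\infty$. (b) $K^\circ$ is nonempty. For any dense $\Lambda\subset\mathbb R^d$, each element of $K^\circ$ is a nonempty finite sum of signatures of positive cells with means in $\Lambda$.*

*Proof.* (a) Partition the ball of radius $R$ into finitely many Borel sets $A_i$ of diameter at most $\delta$. The signatures of the nonzero functions $w1_{A_i}$ sum to within $\delta\|w\|_\infty$ of $w\hat y$.

(b) The sums in question form a convex set $C_\Lambda$. Any cell is a uniform limit of positive cells. If $q$ is positive and $v$ is small, then $q+v\cdot y$ is positive and has mean $z_q+v/E[q]$, which we can place in $\Lambda$. Hence $C_\Lambda$ has closure $K$. A convex set with nonempty interior has the same interior as its closure, so it suffices to find an interior point of $C_\Lambda$.

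No nonzero quadratic polynomial vanishes on a dense subset of a ball. We can thus choose $z_1,\dots,z_N\in\Lambda$ with $|z_j|<1/(2R)$ such that the matrices $\hat z_j\hat z_j^\top$ span all symmetric matrices. The vectors $\hat z_j$ then span $\mathbb R^{d+1}$. The cells $q_j=1+z_j\cdot y\ge1/2$ satisfy $E[q_j\hat Y]=\hat z_j$.

Given $M\in V$, use fixed linear right inverses to write
$$E[M\hat Y^\top]=\sum_ja_j\hat z_j\hat z_j^\top,\qquad M':=M-\sum_ja_jq_j\hat z_j=\sum_jw_j\hat z_j,$$
where $w_j(y)$ is a fixed linear functional of $M'(y)$. Since $E[M'\hat Y^\top]=0$, we have $E[w_j\hat Y]=0$. Also $|a_j|+\|w_j\|_\infty\le C\|M\|_\infty$. For small $M$, each $(1+a_j)q_j+w_j$ is therefore a positive cell with mean $z_j$. Their signatures sum to $\sum_jq_j\hat z_j+M$, so $\sum_jq_j\hat z_j$ is interior to $C_\Lambda$. $\square$

We distinguish two cases, according to whether some $h\in L^\infty(\mathbb R^d)$ satisfies
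$$\pi_g(y)\,(1,\,y+h(y))\in K^\circ\quad\text{for all }g.\tag{4}$$

**Case 1: (4) has a solution.** Since $\pi_g\hat y\in K$, the function $th$ also solves (4) for $0<t\le1$. Put $M=(1,y+th)$, and note that $M=\sum_g\pi_gM\in V$. For small $\delta\in(0,1/k)$, we have $(\pi_g-\delta)M\in K^\circ$ for all $g$.

Apply Lemma 2(b) with $k$ disjoint dense sets, merging cells that have the same mean. This gives disjoint finite sets $S_g$ and positive cells $q_z$ of mean $z$ such that
$$(\pi_g-\delta)M=\sum_{z\in S_g}q_z\hat z.$$
Let $\theta=\delta/(1-k\delta)$. For $z\in\bigcup_gS_g$, define
$$P(Z=z,G=g\mid Y=y)=(\theta+1\{z\in S_g\})\,q_z(y).$$
Multiplying by $\hat z$ and summing over $z$ gives $\theta(1-k\delta)M+(\pi_g-\delta)M=\pi_gM$. The first coordinate shows that this is a joint law with the required population. The remaining coordinates give $E[Z\mid Y,G]=Y+th(Y)$, so $Z$ is balanced.

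Given $Z=z$ and $G=g$, the outcome has density proportional to $q_z$ with respect to the law of $Y$. Hence $Z$ is calibrated within groups and $Y\perp G\mid Z$. It is diffuse because the cells are positive. Finally, calibration gives
$$\mathrm{MSE}(Z)=E[Y\cdot(Y-Z)]=-tE[Y\cdot h],$$
which tends to zero with $t$.

**Case 2: (4) has no solution.** We construct a binding ledger in three steps.

*Separation.* Let $o=(\pi_g\hat y)_g\in K^k$ and $\mathcal R=\{((0,\pi_gh))_g:h\in L^\infty(\mathbb R^d)\}$. The affine set $o+(\mathcal R\cap V^k)$ misses the open convex cone $(K^\circ)^k$. By Hahn–Banach, there is a continuous linear functional $\phi$ on $V^k$ that is positive on $(K^\circ)^k$ and vanishes at $o$ and on $\mathcal R\cap V^k$.

Extend $\phi$ to $V^k+\mathcal R$ by setting it to zero on $\mathcal R$, and then extend it linearly to $L^\infty(\mathbb R^{d+1})^k$. The extension is continuous because $V^k$ is closed and has finite codimension.

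Its components $\phi_g$ are nonnegative on $K$, so $\phi(o)=0$ gives $\phi_g(\pi_g\hat y)=0$. If $0\le w\le\varepsilon$, both $w\hat y$ and $(\pi_g-w)\hat y$ lie in $K$, so $\phi_g(w\hat y)=0$. By linearity this holds for all $w\in L^\infty$.

Put $\psi_g(F)=-\phi_g((0,F))$. Since $q\hat z_q=q\hat y-(0,q\,(y-z_q))$, we obtain
$$\psi_g(q\,(y-z_q))\ge0\ \text{ for all cells }q,\qquad \sum_g\psi_g(\pi_gh)=0\ \text{ for all }h.\tag{5}$$
The inequality is strict for some $g$ and $q$, because $\phi$ does not vanish on $K^k$.

*Representation by functions.* Let $a$ be a cell, let $s=1/(2R)$, and let $|z|=s$. Put
$$v=E[a\,(Y-z)],\qquad b(y)=2R|v|(1+z\cdot y)-v\cdot y.$$
Then $0\le b\le4R|v|$ and $E[b\,(Y-z)]=-v$, so $a+b$ is a cell with mean $z$. As $|v|\le(R+s)E[a]$, (5) gives
$$\psi_g(a\,(y-z))\ge-\psi_g(b\,(y-z))\ge-CE[a],$$
with $C$ independent of $a$. Taking $z=\pm se_i$ yields
$$s|\psi_g(ae_i)|\le\psi_g(ay)+CE[a].$$
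Replace $a$ by $\pi_ga$ and sum over $g$. The first terms on the right cancel by (5), leaving
$$s\sum_g|\psi_g(\pi_gae_i)|\le CE[a].$$
Since $\pi_g\ge\varepsilon$, each $\psi_g$ is continuous in the $L^1$ norm. Hence $\psi_g(F)=E[f_g\cdot F]$ for a bounded Borel map $f_g$. By (5), $\sum_g\pi_gf_g=0$ almost surely.

*Monotonicity.* For every cell $q$,
$$E[q(Y)q(Y')D_g(Y',Y)]=2E[q]\,\psi_g(q\,(y-z_q))\ge0.\tag{6}$$
Take two points $(x,p)$ and $(x',p')$ in the support of the law of $(Y,f_g(Y))$. Let $q$ be the sum of the indicators that $(y,f_g(y))$ lies within $\delta$ of each point, with each indicator normalized to have expectation one. As $\delta\to0$, (6) gives $(p-p')\cdot(x-x')\ge0$. So $f$ is a monotone ledger on a set of full probability. It is binding because (6) is strict for some $g$ and $q$. $\square$

### A Lemma for Continuous Outcomes

Suppose $Y$ has a positive density on a bounded open convex $\Omega$ and $\pi$ is continuous. Let $\mathcal M(\pi)$ be the set of families of monotone maps $f_g:\Omega\to\mathbb R^d$ with $\sum_g\pi_gf_g=0$ at every point.

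**Lemma 3.** *(a) If a binding ledger exists, then $\mathcal M(\pi)\ne\{0\}$. (b) There are a finite set $X\subset\Omega$ and a constant $C$, depending only on $\Omega$ and $\varepsilon$, such that every $f\in\mathcal M(\pi)$ satisfies*
$$\max_g\sup_\Omega|f_g|\le C\max_g\max_X|f_g|.$$

*Proof.* (a) The ledger is bounded, nonzero, and defined on a dense subset of $\Omega$. At each remaining point, define $f$ as the limit along some approaching sequence on which all $f_g$ converge. Monotonicity and the ledger equation pass to these limits.

(b) Translate so that $0\in\Omega$, and choose $s>0$ with $X=\{\pm se_i:i\le d\}\subset\Omega$. Let $N=\max_g\max_X|f_g|$. For $x\in X$, monotonicity gives $f_g(y)\cdot(y-x)\ge-N\operatorname{diam}\Omega$. Hence
$$s|f_g(y)\cdot e_i|\le f_g(y)\cdot y+N\operatorname{diam}\Omega.$$
Multiply by $\pi_g(y)$ and sum over $g$. The first terms on the right cancel, and $\pi_g\ge\varepsilon$ gives the bound. $\square$

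### Proof of Proposition 2

Let $\xi=\nabla L/|\nabla L|^2$. For $x,y\in\Omega$, put $v=y-x$ and $l(s)=L(x+sv)$. Functions below are evaluated at $x+sv$. If $L$ is flat, then
$$\xi\cdot v=\frac{l'}{|\nabla L|^2},\qquad \frac{d}{ds}(\xi\cdot v)=-\kappa\,\frac{(l')^2}{|\nabla L|^2}.\tag{7}$$
To check the second formula, let $H=\nabla^2L$ and $n=\nabla L/|\nabla L|$. The derivative equals
$$\frac{v^\top Hv-2(n\cdot v)\,n^\top Hv}{|\nabla L|^2}.$$
Flatness gives $w^\top Hw=0$ for $w=v-(n\cdot v)n$. The numerator is therefore $-(n\cdot v)^2n^\top Hn$, which proves (7).

**(a)** Suppose $\tau\le1$. For $t$ in the interval $L(\Omega)$, let $m(t)$ be the midpoint of the supremum and infimum of $\kappa$ on $\{L=t\}$. These two functions of $t$ are semicontinuous because $L$ is an open map, so $m$ is Borel. Also $|m(L)-\kappa|\le\tau/2$. Every compact subinterval of $L(\Omega)$ is covered by the image of a segment in $\Omega$, so $m$ is locally bounded.

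We claim that
$$|m(L)-\kappa|<\tfrac12\quad\text{everywhere}.\tag{8}$$
Otherwise $\kappa$ has oscillation one on some level set and attains its maximum or minimum over that set at a point $x$. Choose orthonormal coordinates $(w,s)$ whose last axis is parallel to $\nabla L(x)$. Near $x$, the implicit function theorem gives a $C^2$ function $h$ with $L(w,h(w,t))=t$. By flatness, $h$ is affine in $w$, and hence so are $h_t$ and $h_{tt}$. Differentiating twice in $t$ shows that, on the level set through $x$,
$$\kappa=L_{ss}/L_s^2=-h_{tt}/h_t.$$
A ratio of affine functions is constant near any local extremum. So the set where the extremum is attained is open and closed in the level set, which is convex. Then $\kappa$ is constant on the level set, a contradiction. This proves (8).

Fix $t_0\in L(\Omega)$, let $a(t)=\exp\int_{t_0}^tm$, and define
$$f_0=e^{L/2}a(L)\,\xi,\qquad f_1=-e^{-L/2}a(L)\,\xi.$$
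Then $\pi_0f_0+\pi_1f_1=0$. By change of variables, $a(l(s))$ is absolutely continuous with derivative $a(l)m(l)l'$ almost everywhere. With (7), this gives
$$D_g(x,y)=\int_0^1e^{\pm l/2}a(l)\Big(\tfrac12\pm\big(m(l)-\kappa\big)\Big)\frac{(l')^2}{|\nabla L|^2}\,ds,\tag{9}$$
with upper signs for $g=0$ and lower signs for $g=1$. By (8), $D_g(x,y)\ge0$, with equality only if $L(x)=L(y)$. By Lemma 3(b), $f$ is bounded, so it is a ledger on $\Omega$.

A fair score lies in $\Omega$ almost surely, being a conditional mean of $Y$. Identity (1) then gives $D_G(Z,Y)=0$, and hence $L(Z)=L(Y)$, almost surely.

Now suppose $\tau<1$ and $\kappa$ and $\nabla L$ are bounded. Then $m$ is bounded and $a$ is bounded away from zero. For some $c'>0$, (9) gives
$$D_g(x,y)\ge c'\int_0^1(l')^2\,ds\ge c'(L(y)-L(x))^2.$$
The right side of (1) is at most $\max_g\sup|f_g|\cdot U(Z)$, which proves the lower bound.

**(b)** By Proposition 1 and Lemma 3(a), it suffices to show that a nonzero $f\in\mathcal M(\pi)$ forces $\tau\le1$. The field $u=f_0$ satisfies (2) and (3) on $\Omega$.

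*The level sets are flat.* Letting $y\to x$ along a ray in (3) gives $(\nabla L(x)\cdot v)(u(x)\cdot v)\ge0$ for every $v$. Thus $u=\alpha\xi$ for a function $\alpha\ge0$.

Suppose $\alpha(x)>0$, and consider the hyperplane through $x$ orthogonal to $\nabla L(x)$. By (3), $L\ge L(x)$ on one open side and $L\le L(x)$ on the other. Both inequalities are strict because $L$ has no critical points. By continuity, the level set through $x$ is exactly the part of this hyperplane in $\Omega$. The sign equality in (3) also gives $\alpha(y)>0$ for every $y$ outside this level set. Repeating the argument from such a $y$ shows that $\alpha>0$ everywhere. Hence $L$ is flat.

*The twist is at most one.* If $L(x)<L(y)$, the segment from $x$ to $y$ is tangent to no level set, so $l'>0$. By (7), $(\log(\xi\cdot v))'=-\kappa l'$. Taking logarithms in (2) gives
$$0\le\log\alpha(y)-\log\alpha(x)-\int_0^1\kappa\,l'\,ds\le L(y)-L(x).\tag{10}$$
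On a compact convex subset of $\Omega$, it follows that $|\log\alpha(y)-\log\alpha(x)|\le C|L(y)-L(x)|$ whenever $L(x)\ne L(y)$.

Let $L(x)=L(x')=t$. Comparing both points with points $y\to x$ that have $L(y)>t$ shows that $\alpha(x)=\alpha(x')$. So $\alpha$ is constant on each level set.

For small $\delta>0$, move from $x$ and from $x'$ in the normal direction to the level $t+\delta$. The increment of $\log\alpha$ is the same on both segments. By (10), the two integrals of $\kappa l'$ differ by at most $\delta$. These integrals are $\delta\kappa(x)+o(\delta)$ and $\delta\kappa(x')+o(\delta)$. Hence $|\kappa(x)-\kappa(x')|\le1$. $\square$

### Proof of Corollary 1

Let $p(\rho)=(e^{-i\rho})_{i=1}^d$, $T=\sum_iiy_ip_i$ and $Q=\sum_ii^2y_ip_i$. Differentiating $y\cdot p(\rho)=1$ gives
$$\nabla\rho=\frac pT,\qquad \nabla^2\rho=\frac{p'p^\top+pp'^\top}{T^2}+\frac{Q\,pp^\top}{T^3}.$$
The level sets are flat, and for $L=\beta_0+\beta\rho$ we get
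$$\beta\kappa=\frac{2\,p\cdot p'}{|p|^2}+\frac QT.$$
The first term is constant on a level set. On that set, $(y_ip_i)_i$ ranges over all positive probability vectors, so $Q/T$ has infimum $1$ and supremum $d$. Thus $\tau(L)=(d-1)/\beta$, and Proposition 2 applies. $\square$

### Proof of Proposition 3

**(a)** Order the vertices by $L$, breaking ties arbitrarily. The resulting order $\prec$ extends the componentwise order. We claim there are affine functions $A$ and $B$, with $B>0$ on the cube, such that $A/B$ is strictly increasing along $\prec$.

For $d\le2$, take $B=1$ and, after relabeling, $A=y_1$ or $A=y_1+2y_2$. For $d=3$ there are two cases.

- If every vertex with one positive label precedes every vertex with two, let $A_0=2(y_1+y_2+y_3)-3$.
- Otherwise, after relabeling, $110\prec001$, so the face $y_3=0$ precedes the face $y_3=1$. Let $A_0=y_1+y_2+4y_3-3$.

In both cases $A_0$ is nondecreasing along $\prec$, and its ties involve only the six vertices $e_i$ and $\mathbf 1-e_i$. It vanishes at the center of the cube and at no vertex.

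Let $A_1$ and $B_1$ be affine functions vanishing at the center. Their values at $e_1,e_2,e_3$ can be chosen freely. Under $y\mapsto\mathbf1-y$, the function $A_1$ is odd and $A_0B_1$ is even. Hence $A_1-A_0B_1$ can take any prescribed values on the six vertices. Prescribe their ranks under $\prec$. For small $\delta>0$,
$$\frac{A_0+\delta A_1}{1+\delta B_1}=A_0+\delta(A_1-A_0B_1)+O(\delta^2)$$
is strictly increasing along $\prec$, proving the claim.

Define the ledger $f_g=(\pi_1-g)(B\nabla A-A\nabla B)$. Expanding gives
$$D_g(x,y)=(\pi_1(y)-\pi_1(x))\,\big(B(x)A(y)-A(x)B(y)\big).$$
This is nonnegative and vanishes only if $L(x)=L(y)$. By Lemma 1(b), $L(Y^*)=L(Y)$ almost surely, so $L(Y)$ is determined by $(Z,G)$. If $L$ is injective, then $Y=E[Y\mid Z,G]=Z$.

**(b)** By Proposition 1, it suffices to show that every monotone ledger vanishes on the cube. Let $u=f_0$. A four-digit string denotes the vertex with those first four labels and all other labels zero. We use these values:

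| $y$ | 0110 | 0101 | 1000 | 1010 | 1001 | 0011 | 0111 | 1100 |
|---|---|---|---|---|---|---|---|---|
| $L_0(y)$ | 3 | 4 | 5 | 7 | 8 | 9 | 10 | 11 |

*Step 1: zeros propagate.* Applying (3) to the edges of the cube shows that $u\ge0$ componentwise. Let $I$ be a set of labels, and suppose the coordinates $u_I$ vanish at $0$ or at $\mathbf1_I$. By the sign equality in (3), they vanish at both. For $y\le\mathbf1_I$, the same equality gives $u(y)\cdot y=u(y)\cdot(\mathbf1_I-y)=0$. So $u_I(y)=0$ for all $y\le\mathbf1_I$.

*Step 2: the middle layer.* Let $W$ be the six four-digit strings with two ones. Choose $c$ strictly between $\pi_1(1001)$ and $\pi_1(0011)$. Define $q>0$ on $W$ by requiring $q(x)(\pi_1(x)-c)$ to equal $2$ at $1100$ and $0011$, and $-1$ at the other four points.

Complementary pairs in $W$ share a midpoint, so $\sum_Wq(x)(\pi_1(x)-c)(1,x)=0$. The weights $q_g=q\pi_g$ therefore have the same mean $z$ for $g=0,1$. The ledger equation gives
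$$0=\sum_g\sum_{x\in W}q_g(x)f_g(x)\cdot(x-z)=\sum_g\frac{\sum_{x,y\in W}q_g(x)q_g(y)D_g(x,y)}{2\sum_{x\in W}q_g(x)}.$$
Thus both inequalities in (2) are equalities on $W$. Since $L$ is injective on $W$, we get $u(x)\cdot(y-x)=0$ for all $x,y\in W$. So for $x\in W$, the first four coordinates of $u(x)$ have a common value $w(x)\ge0$.

*Step 3: the first four labels.* Apply the inequality in (3) to
$$(x,y)=(0110,1000),\quad(0101,1000),\quad(1100,0111).$$
In each case it gives $w(x)\le0$, so $w(x)=0$. By the sign equality, $u(0)\cdot x=0$ for these three $x$. Together they cover all four labels, so $u_I(0)=0$ for $I=\{1,2,3,4\}$. By Step 1, $u_I$ vanishes at every four-digit string. This finishes the case $d=4$.

*Step 4: the remaining labels.* For $i\in\{1,2\}$ and $j\ge5$ we have $L(e_j)<L(e_i)$, so (3) gives $u_j(e_i)\le u_i(e_i)=0$. Thus $u(e_1)=u(e_2)=0$. By the sign equality, $u(\mathbf1)\cdot(\mathbf1-e_i)=0$ for $i=1,2$. Hence $u(\mathbf1)=0$, and Step 1 gives $u=0$. $\square$

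### Proof of Proposition 4

**(a)** By Proposition 1 and Lemma 3(a), it suffices to show that $\{L:\mathcal M(\pi)=\{0\}\}$ is open and dense.

*Openness.* Suppose $L_n\to L$ and each $L_n$ admits a nonzero family $f^n$. Normalize so that $\max_g\max_X|f^n_g|=1$. By Lemma 3(b), this is possible and the families are uniformly bounded. By Tychonoff's theorem, a subnet converges pointwise. Its limit lies in $\mathcal M(\pi)$ and is nonzero on the finite set $X$.

*Density.* Let $B$ range over the rational balls with closure in $\Omega$. We define two open dense sets for each $B$.

Let $\mathcal U_B$ consist of those $L$ that take a common value at $d+1$ affinely independent points of $B$, with surjective derivative at each. This set is open by the implicit function theorem. For density, add a small linear map to make the derivative surjective at the center of $B$. Since $k-1<d$, the level set through the center contains $d+1$ distinct regular points in $B$. Compose $L$ with a diffeomorphism supported in $B$ that carries nearby affinely independent points onto these. The diffeomorphism can be arbitrarily $C^r$-close to the identity, so the composition is arbitrarily close to $L$.

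Let $\mathcal V_B$ consist of those $L$ for which the $k(d+1)$ functions $\pi_g$ and $y_i\pi_g$ are linearly independent on $B$. This says that a Gram determinant is nonzero, which is an open condition. It holds for $\pi_g^*\propto e^{gy_1}$. Along $(1-s)\pi+s\pi^*$, the determinant is a polynomial in $s$ that is nonzero at $s=1$. So $\mathcal V_B$ is dense.

By Baire's theorem, $\bigcap_B(\mathcal U_B\cap\mathcal V_B)$ is dense. Take $L$ in this set and $f\in\mathcal M(\pi)$. Fix $B$, with points $x_0,\dots,x_d$ as in the definition of $\mathcal U_B$. Since $\pi$ is the same at these points, $\sum_g\pi_g(x_0)D_g(x_i,x_j)=0$. Hence every $D_g(x_i,x_j)$ is zero.

Let $N_g$ be the affine map that agrees with $f_g$ at $x_0,\dots,x_d$. The quadratic form of its linear part vanishes on every edge of this simplex, so the linear part is skew-symmetric. Thus $f_g-N_g$ is monotone and vanishes at the vertices. For $y$ inside the simplex,
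$$(f_g(y)-N_g(y))\cdot(y-x_i)\ge0\quad\text{for all }i.$$
The vectors $y-x_i$ span $\mathbb R^d$, and a strictly positive combination of them is zero. So $f_g(y)=N_g(y)$.

It follows that $\sum_g\pi_gN_g=0$ on a rational ball $B'$ inside the simplex. Since $L\in\mathcal V_{B'}$, every $N_g$ is zero. As $B$ was arbitrary, $f_g$ vanishes on a dense set. For any $y\in\Omega$, monotonicity then gives $f_g(y)\cdot(y-x)\ge0$ for a dense set of $x$. Hence $f_g(y)=0$.

**(b)** Choose $\mu_0,\dots,\mu_{k-1}$ that affinely span $\mathbb R^d$. For any population, put $h=\sum_g\pi_g\mu_g$. Then $f_g=h-\mu_g$ is a ledger, bounded by $2\max_g|\mu_g|$.

When $\pi_g(y)\propto e^{\mu_g\cdot y}$, the Jacobian $J$ of $h$ is $\operatorname{Cov}(\mu_G\mid Y=y)$, which is uniformly positive definite on $\Omega$. So there is $c'>0$ such that $v^\top Jv\ge c'|v|^2$ on $\Omega$ for every $L$ in a $C_b^1$-neighborhood of this population. Integrating along segments gives $D_g(x,y)\ge c'|y-x|^2$. Identity (1) now yields
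$$c'\,\mathrm{MSE}(Z)\le2\max_g|\mu_g|\;U(Z).$$
Fair scores take values in $\Omega$, so only the oracle is fair. $\square$
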